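\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\am}{a_{\max}}
\allowdisplaybreaks

\begin{document}

\title{Learning-Aided Green Offloading: A Short Proof of the Regret and Energy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Learning-Aided Green Offloading (LAGO) scheme of Gao, Huang, Shao and Yang combines bandit learning with virtual queues to offload tasks under long-term energy budgets. Their main theorem bounds its regret over $T$ time slots by $O(1/V+\sqrt{(\log T)/T})$, and a companion theorem shows that the budgets are met. In this paper, we derive both theorems, with their stated constants, from one inequality that takes about a page to prove. Weak duality replaces the auxiliary policies of the original analysis, and a count of time slots replaces its nested decomposition of the learning error. The only external estimate we use is Hoeffding's inequality. The argument also reduces the leading learning term by a factor of $\sqrt{2\am}$, where $\am$ bounds the number of tasks in a time slot.
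\end{abstract}

\begin{IEEEkeywords}
Task offloading, fog computing, bandit learning, virtual queues, weak duality, regret analysis.
\end{IEEEkeywords}

\section{Introduction}

An Internet of Things (IoT) device can finish its tasks sooner by handing them to nearby fog nodes. To do so well, it has to learn how fast the nodes and links are while keeping every node within an energy budget. For this problem, Gao \textit{et al.}~\cite{gao} proposed LAGO, which feeds UCB1 estimates~\cite{auer} into a virtual queue controller~\cite{neely}. Their main result is an explicit regret bound \cite[Theorem~2]{gao}, accompanied by a guarantee on energy consumptions \cite[Theorem~1]{gao}.

The scheme is simple, but its analysis in \cite{gao} involves three auxiliary policies and nine named error terms. Three difficulties account for this. The \textit{first} is the benchmark. It is an optimum over all feasible policies, and it is usually made tractable by a theorem on the existence of an optimal stationary policy. The \textit{second} is adaptive sampling. The number of observations of a node depends on its earlier observations and on all the queues, and it may grow by several units in one time slot. The \textit{third} is that latency and energy both need to be controlled, which usually takes two drift arguments.

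\begin{table*}[!t]
\centering
\caption{Comparison of related analyses}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
 & Scheme & Treatment of the Benchmark & Constraint Analysis\\
\hline
\cite{li} & LFG & Optimal stationary policy, from an existence theorem & Separate\\
\hline
\cite{gao} & LAGO & Optimal stationary policy, then a price-minimizing policy & Separate\\
\hline
\cite{pond,liu} & Pessimistic-optimistic & Optimal solutions of a fluid program and of a tightened one & Separate\\
\hline
This paper & LAGO & Weak duality, with no optimizer needed & Same inequality\\
\hline
\end{tabular}
\end{table*}

We remove or shorten each of these steps without changing the scheme.
\begin{itemize}
\item[$\diamond$] \textbf{Online Control:} We compare LAGO with the dual function, evaluated at the current backlogs. This needs no stationary policy, fluid program or existence theorem.
\item[$\diamond$] \textbf{Online Learning:} We count the time slots in which the estimation error exceeds a given level, and integrate over the level. The count rests on one fact: a node is never selected in two different time slots with the same number of past observations. It holds for any selection rule, and it covers first selections and repeated selections within a time slot.
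\item[$\diamond$] \textbf{Performance Bounds:} These two steps give a single inequality, (\ref{eq:main}), from which we read off both theorems of \cite{gao} with smaller constants.
\end{itemize}

Section~\ref{sec:related} reviews earlier analyses. Sections~\ref{sec:model}--\ref{sec:alg} recall the model, the problem and the scheme. Section~\ref{sec:analysis} states the theorems, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{Related Work}\label{sec:related}

Three lines of work bear on our proof.

\textbf{Bandit Learning with Virtual Queues:}
The analysis in \cite{gao} follows that of Li \textit{et al.}~\cite{li} for bandits with fairness constraints, which builds on Hsu \textit{et al.}~\cite{hsu}. Both \cite{gao} and \cite{li} rely on stationary policies of the kind supplied by \cite[Theorem~4.5]{neely}. The most streamlined analyses of this type that we know are those of Liu \textit{et al.}~\cite{pond,liu}. They split the regret against a fluid optimum into a drift term, two estimation terms and the cost of tightening the constraints, and they bound the queues separately. Their schemes differ from LAGO and have stronger guarantees on constraint violation. Recent works such as \cite{wu,montanari} also compare with an optimal static policy. We keep the quadratic drift estimate of \cite{neely} and the separation of overestimation from underestimation found in \cite{gao,pond,liu}. Table~\ref{tab} shows what we change.

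\textbf{Duality in Online Control:}
Huang and Neely~\cite{huang} studied backlogs as Lagrange multipliers through the dual function. Balseiro \textit{et al.}~\cite{balseiro} bounded the benchmark of online allocation by weak duality, and Lobos \textit{et al.}~\cite{lobos} combined dual descent with parameter learning. Our control step applies this known idea to LAGO. The minimum that defines our dual function is also the one attained by the price-minimizing policy of \cite{gao}; we need only its value.

\textbf{Counting Arguments for Bandits:}
The union bound over sample sizes comes from Auer \textit{et al.}~\cite{auer}. Lattimore and Szepesv\'ari \cite[Lemma~8.2]{ls} bounded the expected number of sample sizes at which an index is far from the mean. Russo and Van Roy~\cite{russo} bounded a sum of confidence widths by counting the rounds in which the width exceeds each level. Our learning step applies the last idea to the estimation error itself, using a count like that of \cite{ls}. We therefore need neither an event on which all confidence intervals hold nor a sum of confidence radii along the random selection counts. What this paper adds is the combination of these ideas into a short proof.

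\section{System Model}\label{sec:model}

\subsection{Basic Model}

We use the model of \cite{gao}. The node set is $\mathcal{N}=\{0,1,\dots,N\}$, where node $0$ is the IoT device and the other $N\geq1$ nodes are fog nodes. Each time slot $t=0,1,\dots$ has three stages.

\textbf{Stage 1:} The device observes the \textit{state} $S(t)$. The state lists a set $\mathcal{N}(t)\ni0$ of accessible nodes and a set $\mathcal{A}(t)$ of at most $\am$ tasks, where $\am\geq1$. For each task $i$, it gives the size $L_i(t)\in[0,l_{\max}]$ and the computation demand $W_i(t)\in[0,w_{\max}]$. For each accessible node $n$, it gives the transmission energy per bit $\eta_n(t)\in[0,\eta_{\max}]$ and the processing energy per cycle $\kappa_n(t)\in[0,\kappa_{\max}]$. We set $\eta_0(t)=0$.

\textbf{Stage 2:} The device picks an \textit{assignment} $I(t)=(I_i(t))_{i\in\mathcal{A}(t)}$, where each $I_i(t)\in\mathcal{N}(t)$.

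\textbf{Stage 3:} A task $i$ assigned to node $n$ is processed at frequency $F_{i,n}(t)\geq1/\phi_{\max}$. If $n>0$, it is first transmitted at rate $R_{i,n}(t)\geq1/\rho_{\max}$. The device then observes these rates.

As in the analysis of \cite{gao}, the states are \textit{i.i.d.} across time slots, and the rates are \textit{i.i.d.} across tasks and independent of the states. The means $\phi_n\triangleq\Ex[1/F_{i,n}(t)]$ and $\rho_n\triangleq\Ex[1/R_{i,n}(t)]$ are unknown to the device. We set $\rho_0=0$.

\subsection{Optimization Objectives}

\textbf{Task Latency:} On node $n$, task $i$ takes time $W_i(t)/F_{i,n}(t)$, plus $L_i(t)/R_{i,n}(t)$ if $n>0$. Given the state and the past, the mean total latency of an assignment $I$ is thus
\begin{equation}\label{eq:D}
D_t(I)\triangleq\sum_{i\in\mathcal{A}(t)}\big(\phi_{I_i}W_i(t)+\rho_{I_i}L_i(t)\big).
\end{equation}
With $\theta_1\triangleq2w_{\max}\phi_{\max}\am$ and $\theta_2\triangleq2l_{\max}\rho_{\max}\am$, we have
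\begin{equation}\label{eq:range}
0\leq D_t(I)\leq(\theta_1+\theta_2)/2.
\end{equation}

\textbf{Energy Consumption:} The energy vector $\bE_t(I)$ of an assignment $I$ has entries
\begin{align*}
E_{t,0}(I)&\triangleq\sum_{i:I_i=0}\kappa_0(t)W_i(t)+\sum_{i:I_i>0}\eta_{I_i}(t)L_i(t),\\
E_{t,n}(I)&\triangleq\sum_{i:I_i=n}\kappa_n(t)W_i(t),\qquad n>0.
\end{align*}

\section{Problem Formulation}

A \textit{policy} $\pi$ chooses $I^\pi(t)$, possibly at random, from $S(t)$ and its past observations. It may know all the distributions. It \textit{meets} a budget vector $\bb=(b_0,\dots,b_N)$ if
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Ex\big[E_{t,n}(I^\pi(t))\big]\leq b_n,\quad\forall n\in\mathcal{N}.
\end{equation}
A vector $\bb$ is \textit{feasible} if some policy meets it, which forces $\bb\geq\boldsymbol{0}$. The feasible vectors form the \textit{maximal feasibility region}. Reward is negative latency, so we define
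\[
X^\pi(T)\triangleq-\frac1T\sum_{t=0}^{T-1}\Ex\big[D_t(I^\pi(t))\big]
\]
and $X^\pi\triangleq\limsup_{T\to\infty}X^\pi(T)$. Let $X^*$ be the supremum of $X^\pi$ over the policies that meet $\bb$.\footnote{In \cite[Appendix~B]{gao}, $X^*$ is the reward of an optimal stationary policy that meets $\bb$. Such a policy has the same expected reward in every time slot and is included in our supremum, so our bounds cover that benchmark.} We write $I(t)$ and $X(T)$ for the assignments and the average reward of LAGO. Its regret is
\[
R(T)\triangleq X^*-X(T).
\]

\section{Algorithm Design}\label{sec:alg}

We now recall how Gao \textit{et al.} define LAGO.

\subsection{Online Learning with UCB1}

Let $h_n(t)$ be the number of tasks assigned to node $n$ before time slot $t$. Let $\bar\phi_n(t)$ and $\bar\rho_n(t)$ be the averages of the values of $1/F_{i,n}$ and $1/R_{i,n}$ observed on those tasks. With $[x]^+\triangleq\max\{x,0\}$ and natural logarithms, the estimates are
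\begin{align*}
\hat\phi_n(t)&\triangleq\Big[\bar\phi_n(t)-\phi_{\max}\sqrt{3\log t/(2h_n(t))}\Big]^+,\\
\hat\rho_n(t)&\triangleq\Big[\bar\rho_n(t)-\rho_{\max}\sqrt{3\log t/(2h_n(t))}\Big]^+,\quad n>0.
\end{align*}
Both are $0$ while $h_n(t)=0$, and $\hat\rho_0(t)=0$. We write $\hat D_t(I)$ for (\ref{eq:D}) with the estimates in place of the means.

\subsection{Online Control with Virtual Queues}

Every node has a virtual queue with $Q_n(0)=0$ and\footnote{We apply (\ref{eq:queue}) to all nodes in every time slot, as do the definition of the queues and both proofs in \cite{gao}. The pseudocode there lists only the accessible nodes.}
\begin{equation}\label{eq:queue}
Q_n(t+1)=[Q_n(t)-b_n]^++E_{t,n}(I(t)).
\end{equation}
Given a parameter $V>0$, LAGO sends task $i$ to a node $n\in\mathcal{N}(t)$ with the least price
\begin{multline*}
Q_n(t)\kappa_n(t)W_i(t)+Q_0(t)\eta_n(t)L_i(t)\\
+V\big(\hat\phi_n(t)W_i(t)+\hat\rho_n(t)L_i(t)\big).
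\end{multline*}
Summing the prices over the tasks shows that
\begin{equation}\label{eq:lago}
I(t)\ \text{minimizes}\ V\hat D_t(I)+\bQ(t)\cdot\bE_t(I)
\end{equation}
over all assignments $I$ of time slot $t$, where $\bQ(t)\triangleq(Q_n(t))_{n\in\mathcal{N}}$.

\section{Theoretical Analysis}\label{sec:analysis}

We use the constant defined in \cite[Appendix~A]{gao},
\begin{multline*}
B\triangleq\frac12\sum_{n\in\mathcal{N}}b_n^2+\frac12\am^2\max\{\kappa_{\max}^2w_{\max}^2,\eta_{\max}^2l_{\max}^2\}\\
+\frac12N^2\am^2\kappa_{\max}^2w_{\max}^2.
\end{multline*}
The cost of learning will be measured by
\begin{align*}
\beta_K(T)&\triangleq\sqrt{K(3\log T+2)/T}+\sqrt{\am K}/T,\\
\delta(T)&\triangleq\theta_1\beta_{N+1}(T)+\theta_2\beta_N(T).
\end{align*}

\subsection{Energy Consumption Bound}

\begin{theorem}\label{thm:energy}
If $\bb$ is feasible, then LAGO satisfies the energy constraints (\ref{eq:budget}). If $\bb$ is interior to the maximal feasibility region, then the virtual queues are strongly stable: for some $\epsilon>0$ that does not depend on $V$,
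\begin{equation}\label{eq:backlog}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{n\in\mathcal{N}}\Ex[Q_n(t)]\leq\frac{B+V(\theta_1+\theta_2)/2}{\epsilon}.
\end{equation}
\end{theorem}

In Appendix~\ref{app:common}, we bound the sum of three terms: the final squared backlog, the average backlog and the reward lost relative to a feasible policy. Theorem~\ref{thm:energy} comes from the first two terms, as shown in Appendix~\ref{app:energy}.

\textit{Remark 1:} This contains \cite[Theorem~1]{gao}, which assumes an interior $\bb$ for both claims and has the larger numerator $B+V(\theta_1+\theta_2)$.

\subsection{Regret Bound}

\begin{theorem}\label{thm:regret}
Let $\bb$ be feasible. For all $V>0$ and $T\geq1$, the regret of LAGO satisfies
\begin{align}
R(T)\leq\frac BV&+\Bigg(\frac{3}{2T}+\sqrt{\frac{6\am(N+1)\log T}{T}}\Bigg)\theta_1\nonumber\\
&+\Bigg(\frac{3}{2T}+\sqrt{\frac{6\am N\log T}{T}}\Bigg)\theta_2.\label{eq:regret}
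\end{align}
It also satisfies
\begin{equation}\label{eq:sharp}
R(T)\leq B/V+\delta(T).
\end{equation}
\end{theorem}

The third term of the same inequality gives (\ref{eq:sharp}), and (\ref{eq:regret}) follows by comparing constants. See Appendix~\ref{app:regret}.

\textit{Remark 2:} Inequality (\ref{eq:regret}) is \cite[Theorem~2]{gao}; feasibility is implicit there, since it is needed to define $X^*$. As $T\to\infty$, the ratio of the learning terms in (\ref{eq:regret}) to $\delta(T)$ tends to $\sqrt{2\am}$.

\textit{Remark 3:} Our proof avoids three steps of \cite{gao} that would need further justification. There, Hoeffding's inequality is applied at the random sample size $h_n(t)$, and the term for the first selection of a node is dropped from the final sum. The one-slot regret is also taken to be nonnegative, although LAGO can beat a constrained optimal policy in a single time slot. Theorems~\ref{thm:energy} and~\ref{thm:regret} confirm that the stated bounds are correct.

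\section{Conclusion}\label{sec:conclusion}

We proved the regret and energy guarantees of LAGO from one inequality. Its control part is weak duality at the current backlogs, and its learning part is a count that does not depend on how tasks are assigned. The shorter proof recovers the original bounds and sharpens their constants.

\begin{thebibliography}{99}
\bibitem{gao} X.~Gao, X.~Huang, Z.~Shao, and Y.~Yang, ``Green offloading in fog-assisted IoT systems: An online perspective integrating learning and control,'' arXiv:2008.00199, 2020.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \textit{Machine Learning}, vol.~47, pp.~235--256, 2002.
\bibitem{neely} M.~J. Neely, \textit{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{li} F.~Li, J.~Liu, and B.~Ji, ``Combinatorial sleeping bandits with fairness constraints,'' arXiv:1901.04891, 2019.
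\bibitem{pond} X.~Liu, B.~Li, P.~Shi, and L.~Ying, ``POND: Pessimistic-optimistic online dispatching,'' arXiv:2010.09995, 2020.
\bibitem{liu} X.~Liu, B.~Li, P.~Shi, and L.~Ying, ``An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints,'' arXiv:2102.05295, 2021.
\bibitem{hsu} W.-K. Hsu, J.~Xu, X.~Lin, and M.~R. Bell, ``Integrating online learning and adaptive control in queueing systems with uncertain payoffs,'' in \textit{Proc. Information Theory and Applications Workshop}, 2018.
\bibitem{wu} S.~Wu, S.~Kher, and P.~Smyth, ``Learning to assign prediction tasks to agents with capacity constraints,'' arXiv:2605.27999, 2026.
\bibitem{montanari} G.~Montanari, M.~Scarsini, and V.~Perchet, ``Learning when to automate: Queue control in human-AI service systems,'' arXiv:2607.06017, 2026.
\bibitem{huang} L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' arXiv:0904.3795, 2009.
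\bibitem{balseiro} S.~Balseiro, H.~Lu, and V.~Mirrokni, ``The best of many worlds: Dual mirror descent for online allocation problems,'' arXiv:2011.10124, 2020.
\bibitem{lobos} A.~Lobos, P.~Grigas, and Z.~Wen, ``Joint online learning and decision-making via dual mirror descent,'' arXiv:2104.09750, 2021.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari, \textit{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{russo} D.~Russo and B.~Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \textit{Proc. NeurIPS}, 2013.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \textit{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.
\end{thebibliography}

\appendices

\section{Upper Bounds Used in Both Proofs}\label{app:common}

\subsection{Upper Bound of Estimation Errors}

Let $\bar\mu$ be the average of $h$ \textit{i.i.d.} variables in $[0,1]$ with mean $\mu$, where $h$ is fixed. Let $y$ be either $[\bar\mu-\mu]^+$ or $[\mu-\bar\mu]^+$. Hoeffding's inequality~\cite{hoeffding} states that $\Pr\{y>s\}\leq e^{-2hs^2}$ for $s\geq0$. Equivalently,
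\begin{equation}\label{eq:hoeffding}
\Pr\{2hy^2>u\}\leq\min\{1,e^{-u}\},\quad\forall u\in\mathbb{R}.
\end{equation}
We also use the elementary identity
\begin{equation}\label{eq:integral}
\int_0^\infty\min\{c,d/x^2\}\,dx=2\sqrt{cd},\quad c,d>0.
\end{equation}

Consider $K$ arms. Arm $n$ carries an \textit{i.i.d.} sequence in $[0,1]$ with mean $\mu_n$, whose first $h$ terms have average $\bar\mu_{n,h}$. Let $h_n(t)$ be \textit{any} random integers with $h_n(0)=0$ and $0\leq h_n(t+1)-h_n(t)\leq\am$. Say that arm $n$ is \textit{played} in time slot $t$ if $h_n(t+1)>h_n(t)$. Put
\[
\hat\mu_n(t)\triangleq\Big[\bar\mu_{n,h_n(t)}-\sqrt{3\log t/(2h_n(t))}\Big]^+,
\]
with $\hat\mu_n(t)=0$ if $h_n(t)=0$. Define two errors in $[0,1]$,
\begin{align*}
Z^+(t)&\triangleq\max_{n}\,[\hat\mu_n(t)-\mu_n]^+,\\
Z^-(t)&\triangleq\max_{n\text{ played in }t}\,[\mu_n-\hat\mu_n(t)]^+,
\end{align*}
where an empty maximum is $0$.

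\begin{lemma}\label{lem:learn}
$\sum_{t=0}^{T-1}\Ex[Z^+(t)+Z^-(t)]\leq2T\beta_K(T)$ for all $T\geq1$.
\end{lemma}

\begin{IEEEproof}
If $Z^+(t)>0$, then $2h([\bar\mu_{n,h}-\mu_n]^+)^2>3\log t$ for some arm $n$ and some $1\leq h\leq\am t$. By (\ref{eq:hoeffding}), each fixed pair $(n,h)$ satisfies this with probability at most $t^{-3}$. Since $Z^+(0)=0$, a union bound and (\ref{eq:integral}) give
\[
\sum_{t=0}^{T-1}\Ex[Z^+(t)]\leq\sum_{t\geq1}\min\Big\{1,\frac{\am K}{t^2}\Big\}\leq2\sqrt{\am K}.
\]

For $x\in(0,1]$, let $M(x)$ be the number of time slots $t<T$ with $Z^-(t)>x$. Label each such time slot by $(n,h_n(t))$, where $n$ is a played arm with $\mu_n-\hat\mu_n(t)>x$. \textit{No label is used twice}, because playing an arm increases its count.

Fix $n$ and $h\geq1$, and let $y=[\mu_n-\bar\mu_{n,h}]^+$. If the label $(n,h)$ is used, then $x<y+\sqrt{3\log T/(2h)}$. By $(y+r)^2\leq2y^2+2r^2$, this implies
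\[
2hy^2>hx^2-3\log T.
\]
By (\ref{eq:hoeffding}), the label is used with probability at most $\min\{1,T^3e^{-hx^2}\}$. This bound is trivially true for $h=0$ as well. Summing over the labels gives
\begin{align*}
\Ex[M(x)]&\leq K\Big(1+\int_0^\infty\min\{1,T^3e^{-sx^2}\}\,ds\Big)\\
&=K\Big(1+\frac{3\log T+1}{x^2}\Big)\leq\frac{K(3\log T+2)}{x^2}.
\end{align*}
We also have $M(x)\leq T$, so (\ref{eq:integral}) yields
\[
\sum_{t=0}^{T-1}\Ex[Z^-(t)]=\int_0^1\Ex[M(x)]\,dx\leq2\sqrt{KT(3\log T+2)}.
\]
Adding the two bounds proves the lemma.
\end{IEEEproof}

\subsection{Upper Bound of Backlog Plus Regret}

\begin{lemma}\label{lem:main}
Let $\epsilon\geq0$, and let $\pi$ be any policy that meets $\bb-\epsilon\boldsymbol{1}$. Then for all $T\geq1$, LAGO satisfies
\begin{multline}\label{eq:main}
\frac{\Ex\|\bQ(T)\|_2^2}{2T}+\frac{\epsilon}{T}\sum_{t=0}^{T-1}\Ex\|\bQ(t)\|_1+V\big(X^\pi-X(T)\big)\\
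\leq B+V\delta(T).
\end{multline}
\end{lemma}

\begin{IEEEproof}
For a vector $\bq\geq\boldsymbol{0}$, define
\begin{align*}
G_t(\bq,I)&\triangleq VD_t(I)+\bq\cdot(\bE_t(I)-\bb),\\
g(\bq)&\triangleq\Ex\big[\min\nolimits_IG_t(\bq,I)\big].
\end{align*}
The minimum depends only on $\bq$ and $S(t)$, so the dual function $g$ does not depend on $t$.

\textit{Duality.} For each fixed $\bq$ and every $t$, we have $g(\bq)\leq\Ex[G_t(\bq,I^\pi(t))]$. Average this over $t<m$, and let $m\to\infty$ along a sequence on which $X^\pi(m)\to X^\pi$. Since $\pi$ meets $\bb-\epsilon\boldsymbol{1}$, we obtain
\begin{equation}\label{eq:dual}
g(\bq)\leq-VX^\pi-\epsilon\|\bq\|_1,\quad\forall\bq\geq\boldsymbol{0}.
\end{equation}

\textit{Learning.} Each task is assigned before its rates are drawn. The law of the system is therefore unchanged if every node draws an \textit{i.i.d.} sequence of rates in advance and gives the next unused entry to each task it receives (the reward-stack model \cite[Section~4.6]{ls}). So Lemma~\ref{lem:learn} applies to $\hat\phi_n(t)/\phi_{\max}$ with $K=N+1$, and to $\hat\rho_n(t)/\rho_{\max}$, $n>0$, with $K=N$. Call the respective errors $Z_1^\pm(t)$ and $Z_2^\pm(t)$, and put $C^\pm(t)\triangleq(\theta_1Z_1^\pm(t)+\theta_2Z_2^\pm(t))/2$. Then
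\begin{equation}\label{eq:errors}
\sum_{t=0}^{T-1}\Ex[C^+(t)+C^-(t)]\leq T\delta(T).
\end{equation}
By (\ref{eq:D}), we have $D_t(I(t))\leq\hat D_t(I(t))+C^-(t)$, and $\hat D_t(I)\leq D_t(I)+C^+(t)$ for every assignment $I$. Together with (\ref{eq:lago}), these give
\begin{multline}\label{eq:approx}
G_t(\bQ(t),I(t))\leq\min\nolimits_IG_t(\bQ(t),I)\\
+V\big(C^+(t)+C^-(t)\big).
\end{multline}

\textit{Drift.} For $Q,b,E\geq0$,
\[
([Q-b]^++E)^2\leq Q^2+b^2+E^2+2Q(E-b).
\]
Apply this to (\ref{eq:queue}) and sum over $n$. We have $E_{t,0}\leq\am\max\{\kappa_{\max}w_{\max},\eta_{\max}l_{\max}\}$, and $E_{t,n}\leq\am\kappa_{\max}w_{\max}$ for $n>0$. Hence
\begin{multline}\label{eq:drift}
\tfrac12\|\bQ(t+1)\|_2^2-\tfrac12\|\bQ(t)\|_2^2+VD_t(I(t))\\
\leq B+G_t(\bQ(t),I(t)).
\end{multline}

Insert (\ref{eq:approx}) into (\ref{eq:drift}) and take expectations. Since $\bQ(t)$ is independent of $S(t)$, the minimum has expectation $\Ex[g(\bQ(t))]$. By (\ref{eq:dual}), this is at most $-VX^\pi-\epsilon\Ex\|\bQ(t)\|_1$. Averaging over $t<T$, and using $\bQ(0)=\boldsymbol{0}$ and (\ref{eq:errors}), we obtain (\ref{eq:main}).
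\end{IEEEproof}

\section{Proof of Theorem \ref{thm:energy}}\label{app:energy}

By (\ref{eq:range}), $X^\pi-X(T)\geq-(\theta_1+\theta_2)/2$. Each of the first two terms of (\ref{eq:main}) is therefore at most
\[
B+V(\theta_1+\theta_2)/2+V\delta(T),
\]
and $\delta(T)\to0$ as $T\to\infty$.

If $\bb$ is feasible, take $\epsilon=0$. The first term gives $\Ex[Q_n(T)]\leq(\Ex\|\bQ(T)\|_2^2)^{1/2}=O(\sqrt T)$. By (\ref{eq:queue}),
\[
\sum_{t=0}^{T-1}E_{t,n}(I(t))\leq Tb_n+Q_n(T),
\]
so LAGO satisfies (\ref{eq:budget}). If $\bb$ is interior, take $\epsilon>0$ such that $\bb-\epsilon\boldsymbol{1}$ is feasible. The second term then gives (\ref{eq:backlog}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

In (\ref{eq:main}), set $\epsilon=0$, drop the first term, divide by $V$ and take the supremum over the policies $\pi$ that meet $\bb$. This gives (\ref{eq:sharp}).

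If $T\geq8$, then $\log T>2$, so $3\log T+2\leq4\log T$ and $1/T\leq(\log T)/16$. Thus
\[
\beta_K(T)\leq\Big(2+\frac14\Big)\sqrt{\frac{\am K\log T}{T}}\leq\sqrt{\frac{6\am K\log T}{T}},
\]
and (\ref{eq:sharp}) implies (\ref{eq:regret}).

If $T\leq7$, the coefficients of $\theta_1$ and $\theta_2$ in (\ref{eq:regret}) are at least $1/2$. Indeed, $3/(2T)\geq1/2$ for $T\leq3$, and $6(\log T)/T\geq6/7$ for $4\leq T\leq7$. Since $R(T)\leq(\theta_1+\theta_2)/2$ by (\ref{eq:range}), inequality (\ref{eq:regret}) holds in this case too. \hfill$\blacksquare$

\end{document}
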